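# Scalable Thompson Sampling with Near-Optimal Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is scaled to large evaluation budgets by replacing its Gaussian process (GP) with a sparse model built on $m$ inducing points. Performance depends strongly on where these points are placed, and it has been open how much can be gained from placement rules designed for optimization. We answer this question for every kernel and every objective in its reproducing kernel Hilbert space. Our benchmark is an oracle that knows the objective and chooses any $w$ inducing variables. We prove that TS with randomly pivoted Cholesky, a rule that never looks at the observed values, matches this oracle once $m$ exceeds $w$ by a polylogarithmic factor. The comparison holds up to constants and an additive error $\tilde O(w/\sqrt n)$ after $n$ sequential evaluations, with no dependence on the information gain. Conversely, no calibrated sparse model beats the oracle by more than constants. Greedy variance selection and uniform subsampling have no such guarantee: they can need $\tilde\Omega(n)$ and $\tilde\Omega(\sqrt n)$ inducing points when the oracle needs two. For Matérn kernels with $\nu\ge2$ and objectives with a quadratic maximum, polylogarithmically many inducing points give $\tilde O(\sqrt n)$ regret in every dimension.

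## 1 Introduction

Thompson sampling [2] from a GP model [3] is well suited to Bayesian optimization (BO) with large batches, since each query is the maximizer of an independent posterior sample. Large batches soon make the exact posterior too expensive. Vakili, Moss, Artemev, Dutordoir and Picheny [1] therefore analysed S-GP-TS, which draws decoupled samples [5] from a sparse variational GP (SVGP) [4].

Their analysis keeps the sparse posterior close to the exact one on the whole search space, whatever points have been queried. For a Matérn kernel of smoothness $\nu>d/2$ in dimension $d$, it uses $n^{2d/(2\nu-d)}$ inducing points for $n$ sequential evaluations. Their experiments use a small fixed number, chosen by greedy variance selection, k-means or uniform subsampling, and the choice visibly affects the regret. The paper closes by asking whether rules designed specifically for BO could do better.

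Such rules have been studied empirically [6, 7]. In particular, Moss, Ober and Picheny [6] improved on greedy variance selection by favouring points with high predicted value. The theory has concentrated on reproducing the guarantees of exact models. Calandriello et al. [8] let the number of inducing points grow with the effective dimension of the queries, and noted that the queries gather in promising regions. Vakili et al. [9] obtained near-minimax regret from an elimination algorithm with $\tilde O(\gamma_n)$ inducing points, where $\gamma_n$ is the maximal information gain. Instance-dependent regret bounds are known for Matérn kernels [12], and the concentration of the queries gives $\tilde O(\sqrt n)$ regret for exact GP algorithms on sample paths with $\nu>2$ [10, 11]. To our knowledge, no earlier result compares an allocation rule with the best allocation for the objective at hand.

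We make four contributions.

First, we prove an oracle inequality (Theorem 1). We draw the inducing points by randomly pivoted Cholesky [13] and adapt the model's noise variance to the unexplained variance. On a search space of $N$ points, this algorithm competes with every choice of $m/O(\log^3(Nn))$ inducing variables, including choices made with full knowledge of the objective. There is no assumption on the spectrum of the kernel.

Second, we prove a converse (Theorem 2). Every sparse model with valid confidence bounds has at least the oracle's error, up to constants. In this sense a BO-specific rule can save at most a polylogarithmic factor in the number of inducing points.

Third, we apply these results to Matérn and squared exponential (SE) kernels (Theorem 3). With $m$ inducing variables, the worst-case cost of sparsity for Matérn kernels is $\tilde\Theta(m^{-\nu/d})$ per evaluation. For $\nu\ge2$ and a quadratic maximum, the number of inducing points needed falls from polynomial to polylogarithmic in $n$.

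Finally, we show that greedy variance selection and uniform subsampling violate the oracle inequality by polynomial factors (Theorem 4). Greedy selection differs from random pivoting only in that it maximizes the residual variance instead of sampling in proportion to it.

## 2 Problem Formulation

We maximize an unknown function $f$ on a finite set $\mathcal X$ of $N\ge2$ points. This may be a library of candidates or, as in [1], a fine discretization of a continuous domain. At each step $t\in[T]$ the algorithm queries a batch $\{x_{t,b}\}_{b\in[B]}$ and observes $y_{t,b}=f(x_{t,b})+\zeta_{t,b}$. We write
$$n=TB,\qquad \ell=\log(4Nn),$$
and $\tilde O,\tilde\Omega$ hide powers of $\ell$.

**Assumption 1.** The $\zeta_{t,b}$ are i.i.d. and 1-sub-Gaussian.

**Assumption 2.** The kernel satisfies $k(x,x)\le1$, and $f$ has norm $\|f\|\le\mathcal B$ in its reproducing kernel Hilbert space (RKHS) $H$.

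Other noise levels reduce to this one by rescaling. Let $x^*$ maximize $f$, let $f^*=f(x^*)$, and let $\Delta(x)=f^*-f(x)$. A Thompson sample $g$ with maximizer $\hat x$ proposes both an optimal point and an optimal value. We measure both by
$$\operatorname{err}(g)=\Delta(\hat x)+|g(\hat x)-f^*|.$$
If $g_{t,b}$ is the sample that produces $x_{t,b}$, the regret and the cumulative squared error are
$$R=\mathbb E\sum_{t,b}\Delta(x_{t,b}),\qquad \mathcal E=\mathbb E\sum_{t,b}\operatorname{err}(g_{t,b})^2 .$$
Both are defined for the fixed $f$, and $R\le\sqrt{n\mathcal E}$.

## 3 Gaussian Processes and Sparse Models

### 3.1 Exact and Sparse Variational Posteriors

The space $H$ is finite dimensional, and $g(x)=\langle g,k_x\rangle$ with $k_x=k(x,\cdot)$. A draw from the GP prior is a standard Gaussian vector in $H$. Let $\Phi_t$ evaluate a function at the points queried before step $t$. Let $\mathbf y_t$ be the corresponding observations and $K_t=\Phi_t\Phi_t^*$ the kernel matrix. With model noise variance $\tau$, the exact posterior covariance is
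$$\Sigma_t^\tau=(I+\Phi_t^*\Phi_t/\tau)^{-1}.$$

A set of $m$ inducing variables corresponds to a subspace $U\subset H$ of dimension at most $m$. Inducing points $Z$ give $U=\operatorname{span}\{k_z:z\in Z\}$, and inducing features give arbitrary subspaces. Let $\Pi_U$ be the orthogonal projection onto $U$, and let $\Pi_U^\perp=I-\Pi_U$. The SVGP that maximizes the evidence lower bound [4] has covariance and mean
$$\tilde\Sigma_t=(I+\Pi_U\Phi_t^*\Phi_t\Pi_U/\tau)^{-1},\qquad \tilde\mu_t=\tau^{-1}\tilde\Sigma_t\Pi_U\Phi_t^*\mathbf y_t.\tag{1}$$
The Nyström approximation of $K_t$ is $Q_t=\Phi_t\Pi_U\Phi_t^*$.

### 3.2 An Oracle for the Choice of Inducing Variables

We always have $\Pi_U^\perp\preceq\tilde\Sigma_t\preceq I$. However much data is collected, each sample retains the prior variation that the inducing variables do not explain. This residual is harmless at $x$ as long as it is smaller than $\Delta(x)$.

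For a function $u$ on $\mathcal X$, put
$$M(u)=\max_x\big(|u(x)|-\Delta(x)\big)\ge0 .$$

**Definition 1.** Let $\xi_V\sim\mathcal N(0,\Pi_V^\perp)$. The *oracle error* with $w$ inducing variables at scale $s$ is
$$\varepsilon_f(w,s)=\min_{\dim V\le w}\|M(s\xi_V)\|_{L^2}.$$

The oracle knows $f$, chooses the best $V$, and samples $f+s\xi_V$. Up to a factor $\sqrt2$, the quantity $\varepsilon_f(w,s)$ is the root mean square error of the maximum of this sample. Indeed, $Y_\pm=\max(f\pm s\xi_V)-f^*$ have the same law, and $M(s\xi_V)=\max(Y_+,Y_-)\ge|Y_+|$. The oracle error is nonincreasing in $w$ and nondecreasing in $s$.

## 4 Scalable Thompson Sampling with Random Pivots

The algorithm takes the horizon, an even budget $m$, a scale $\alpha>0$ and a tolerance $\delta\in(0,1]$. Set $\tau_0=1$. Step $t$ has three parts.

**Inducing points.** Start from $A_0=K_t$. For $j=1,\dots,m$, draw an index $i$ with probability $A_{j-1}(i,i)/\operatorname{tr}A_{j-1}$, make the $i$th query an inducing point, and set
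$$A_j=A_{j-1}-\frac{A_{j-1}(:,i)\,A_{j-1}(i,:)}{A_{j-1}(i,i)}.$$
If $A_{j-1}=0$, set $A_j=0$. This is randomly pivoted Cholesky [13]. It gives a subspace $U_t$ with $K_t-Q_t=A_m$. Record $\theta_t=\operatorname{tr}A_{m/2}$.

**Noise variance.** Let $\tau_t$ be the smallest power of two $\tau\ge\tau_{t-1}$ such that
$$\tau\ge\frac{33\,\ell\,\theta_t}{\delta^2m}\qquad\text{and}\qquad \tau\ge\log\det(I+Q_t/\tau)+\frac{\theta_t}{\tau}+8\ell .\tag{2}$$

**Sampling.** Form (1) with $U_t$ and $\tau_t$. Draw $B$ independent samples $g_{t,b}\sim\mathcal N(\tilde\mu_t,\alpha^2\tilde\Sigma_t)$ and query their maximizers.

The first two parts use only the locations of past queries. They cost $O(nm^2)$ operations per step, the same as greedy variance selection or the SVGP fit. With decoupled sampling [5], each sample costs one prior draw and $O(mN)$ further operations. We take the prior draw to be exact.

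## 5 Regret Analysis

We first bound the regret of any allocation rule of sufficient quality (Theorem 1) and verify that random pivoting qualifies (Proposition 1). We then give the converse and the applications. All proofs are in Appendix B.

### 5.1 Regret Bounds Based on the Quality of the Inducing Points

Let $\operatorname{tail}_w(K)$ be the sum of all but the $w$ largest eigenvalues of $K$.

**Assumption 3 (quality of the inducing points).** At each step the rule returns $U_t$ and a number $\theta_t\ge\operatorname{tr}(K_t-Q_t)$ such that, conditionally on the past:

(i) $\|K_t-Q_t\|\le33\ell\theta_t/m$ with probability at least $1-e^{-4\ell}$;

(ii) $\mathbb E\,(\theta_t-2\operatorname{tail}_w(K_t))_+\le1/n$ for every integer $1\le w\le m/(16\ell)$.

The choice (2) then keeps the model calibrated, even when $m$ is too small to model $f$ accurately.

**Lemma 1.** *Let $\beta=2\mathcal B+2$. Under Assumptions 1–3, for each $t$, with probability at least $1-2e^{-4\ell}$,*
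$$\tilde\Sigma_t\preceq(1+\delta)^2\,\Sigma_t^{\tau_t}\qquad\text{and}\qquad\|\tilde\Sigma_t^{-1/2}(\tilde\mu_t-f)\|\le\beta .\tag{3}$$

**Theorem 1 (oracle inequality).** *Let Assumptions 1–3 hold, and let $s=(1+\delta)^2(\alpha+2\beta)$. There is a constant $C$, depending only on $\delta$ and an upper bound on $\beta/\alpha$, such that for every integer $1\le w\le m/(C\ell^3)$,*
$$\mathcal E\le C\Big(n\,\varepsilon_f(w,s)^2+\alpha^2\ell^4\,w(w+B)\Big),$$
$$R\le C\Big(n\,\varepsilon_f(w,s)+\alpha\ell^2\sqrt{w(w+B)\,n}\Big).$$

The algorithm does not know $w$, so the bounds can be minimized over it. For $\delta=1$ and $\alpha\ge\beta$, the constant is absolute. The choice $\alpha=1$ used in the experiments of [1] is also covered. It needs no knowledge of $\mathcal B$, at the price of a constant exponential in $\mathcal B^2$.

For $B=1$, the bound of [1] is $\tilde O(\gamma_n\sqrt n)$. Theorem 1 replaces $\gamma_n$ by the number of variables that the oracle needs for this particular $f$.

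The proof has two steps. We first condition the posterior on the oracle's variables. This splits a sample into a part of rank $w$, which is learned quickly, and a part dominated by the oracle's residual. The error is then bounded in terms of $\tau_T$.

We next bound $\tau_T$ in terms of the error. If the error is small, most queries lie where the oracle's residual is small, so $K_t$ is nearly of rank $w$. Random pivoting finds this structure, which keeps $\tau_T$ small. The two inequalities close when $m\ge Cw\ell^3$.

Several ingredients have precedents. Enlarging the noise variance follows Whitehouse et al. [15], and Lemma 1 adapts the confidence analysis of [8]. We use the unsaturated arms of Agrawal and Goyal [16]. Paying only for information about a reduced target is in the spirit of satisficing TS [17]. Liu, Yin and Wang [18] used a self-bounding argument for a fixed linear model whose error is at most $\tilde O(1/w)$ times the gap. Here the subspace is unknown, and its residual may be comparable to the gap.

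### 5.2 Quality of Random Pivoting

**Proposition 1.** *The rule of Section 4 satisfies Assumption 3.*

Trace bounds for random pivoting are due to Chen et al. [13], and spectral bounds to Epperly [14]. We include a short proof because (2) needs the bound in terms of the observable $\theta_t$.

### 5.3 Limits of Optimization-Specific Allocation

A lower bound must restrict the mean, since a competitor that knows $f$ could otherwise use a mean with an arbitrarily sharp peak at $x^*$. We require calibration as in (3).

**Definition 2.** A *$(w,\alpha,\beta)$-sampler* is a law $\mathcal N(\mu,\alpha^2\Sigma)$ on $H$ such that $\Pi_U^\perp\preceq\Sigma\preceq I$ for some $U$ of dimension at most $w$, and $\mu=f+\Sigma^{1/2}h$ for some $\|h\|\le\beta$.

The sampler may depend on $f$ and on any amount of data. Let $\omega(\eta)=\max\{\|k_x-k_{x^*}\|:\Delta(x)\le\eta\}$.

**Theorem 2 (converse).** *Let $g$ be drawn from a $(w,\alpha,\beta)$-sampler with $\beta\le\alpha$, and let $\hat x$ maximize $g$.*

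*(a) The error of the sample satisfies*
$$\|\operatorname{err}(g)\|_{L^2}\ge\frac1{12}\,\varepsilon_f\Big(w,\frac{\alpha^2}{\alpha+\beta}\Big).$$

*(b) Suppose $\alpha\ge\mathcal B$, and let $r=\mathbb E\Delta(\hat x)$. For every $\eta>0$ and an absolute constant $C$,*
$$\varepsilon_f(w+1,\alpha/16)\le C\alpha\sqrt\ell\,\big(\omega(\eta)+(r/\eta)^2+1/n\big).$$

Part (a) matches Theorem 1. Indeed, let $g$ come from any $(w,s+\beta,\beta)$-sampler. Since $(s+\beta)^2/(s+2\beta)\ge s$, random pivoting with $m\ge Cw\ell^3$ gives
$$\sqrt{\mathcal E/n}\le C\,\|\operatorname{err}(g)\|_{L^2}+C\alpha\ell^2\sqrt{w(w+B)/n}.$$
The ratio $(s+\beta)/\alpha$ of the two scales tends to one as $\delta$ and $\beta/\alpha$ tend to zero.

Part (b) concerns regret alone. If $\omega(\eta)=O(\eta^c)$ for some $c>0$, take $\eta=\sqrt r$. A competitor with regret $r$ then forces the oracle error to be at most a fixed power of $r$, up to logarithms and the term $1/n$.

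### 5.4 Application to Matérn and SE Kernels

Let $\mathcal X\subset[0,1]^d$ with $N$ at most polynomial in $n$. We say that $f$ has a *quadratic maximum* if
$$\Delta(x)\ge c_0\|x-x^\circ\|^2-1/n\qquad(x\in\mathcal X)$$
for some $x^\circ\in[0,1]^d$ and a constant $c_0>0$. This holds on a fine enough grid whenever the objective has a unique maximizer in the cube and decreases at least quadratically near it. Constants below may depend on the kernel, $d,\mathcal B,\alpha,\delta,c_0$ and the degree of the polynomial bound on $N$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) For a Matérn kernel with any $\nu>0$, the algorithm of Section 4 satisfies*
$$R=\tilde O\Big(n\,m^{-1/\varrho}+\sqrt B\,n^{\frac{1+2\varrho}{2+2\varrho}}\Big)\tag{4}$$
*with $\varrho=d/\nu$. If $\nu<2$ and $f$ has a quadratic maximum, (4) holds with $\varrho=d/\nu-d/2$. The bounds of Table 1 also hold.*

*(b) For each Matérn kernel and dimension there are $c,c'>0$ with the following property. Let $w\ge1$, and let $\mathcal X$ be a regular grid of mesh at most $c\,w^{-1/d}\ell^{-1/(2\nu)}$. Then there is an $f$ with $\|f\|\le1$ for which every $(w,\alpha,\beta)$-sampler with $\alpha\ge\max(1,\beta)$ has*
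$$\mathbb E\Delta(\hat x)\ge c'\,w^{-\nu/d}/\sqrt\ell .$$

| Kernel | Objective | Sufficient $m$ | Regret |
|---|---|---|---|
| Matérn, $\nu>0$ | any | $\tilde O(n^{d/(2\nu+2d)})$ | $\tilde O(\sqrt B\,n^{(\nu+2d)/(2\nu+2d)})$ |
| Matérn, $\nu=2$ | quadratic maximum | $O(\ell^{4+d/4})$ | $\tilde O(\sqrt{Bn})$ |
| Matérn, $\nu>2$ | quadratic maximum | $O(\ell^{3+\max(1,\,d/(2\nu))})$ | $\tilde O(\sqrt{Bn})$ |
| SE | quadratic maximum | $O(\ell^3\log^d\ell)$ | $\tilde O(\sqrt{Bn})$ |

*Table 1: Numbers of inducing points and the resulting regret. Here $\ell=O(\log n)$.*

Part (b) shows that the term $nm^{-\nu/d}$ in (4) cannot be improved by any calibrated allocation. It also shows that a calibrated sparse sampler needs $\tilde\Omega(n^{d/(2\nu+d)})$ inducing variables to reach the minimax regret $n^{(\nu+d)/(2\nu+d)}$ of [24].

The Hartmann experiment of [1] has $\nu=5/2$ and $d=6$, which lies outside the theory of that paper. For these parameters and a quadratic maximum, Table 1 asks for $O(\log^{4.2}n)$ inducing points.

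## 6 Allocation Rules Used in Practice

*Uniform subsampling* draws $m$ past queries uniformly at each step. *Greedy variance selection* [25] runs the recursion of Section 4 with $i$ chosen to maximize $A_{j-1}(i,i)$. Both can approximate a given matrix poorly [13]. We show that they also fail on the data generated by TS itself.

**Theorem 4.** *Let $T\ge2$ and $n\ge40m$. Run S-GP-TS under Assumption 1, with any $\alpha\ge1$ and any noise variances $\tau_t\ge1$ determined by the past. There are an absolute constant $c>0$ and problems with $\mathcal B=1$ as follows.*

*(a) There is a problem with $N=2$ and $\varepsilon_f(2,s)=0$ for all $s$, on which uniform subsampling has $R\ge cn/m$.*

*(b) For each $s\ge1$ there is a problem with a linear kernel, $N=8m+2$ and $\varepsilon_f(2,s)\le s/n$, on which greedy variance selection has $R\ge cn/(s\sqrt{m\ell})$.*

Fix $\alpha$ and $\delta$, take $B=1$, and take $s$ as in Theorem 1. Random pivoting has regret $\tilde O(\sqrt n)$ on both problems with $O(\ell^3)$ inducing points. To guarantee the same on such problems, uniform subsampling needs $\tilde\Omega(\sqrt n)$ points and greedy selection needs $\tilde\Omega(n)$.

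## 7 Discussion

The oracle error describes how accurately TS can optimize a given function with a given number of inducing variables. Random pivoting attains it without using the observed values, because the density of past queries already records where accuracy is needed. Greedy selection ignores this density. This is consistent with its weak performance in [1, 6], and it suggests replacing its maximization by a random draw.

The results have several limits. The lower bound is tight for the error of a sample. For regret alone it is tight in the Matérn worst case, and otherwise holds only in the weaker form of Theorem 2(b). When $w$ is polynomial in $n$, the term $w\sqrt n$ is not minimax optimal: the first row of Table 1 has the exponent proved for exact GP-UCB in [15], and elimination algorithms do better [9]. We have not analysed k-means or approximate prior draws. Finally, the constants and logarithms that BO-specific rules may save can still matter in practice.

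## A Complements on Gaussian Vectors and Matérn Kernels

We use the following standard facts.

**(F1)** Let $\xi,\xi'$ be centred Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$. Then $\mathbb EF(\xi)\le\mathbb EF(\xi')$ for convex $F$. Also $\mathbb P(\xi\notin\mathcal K)\le\mathbb P(\xi'\notin\mathcal K)$ for closed symmetric convex $\mathcal K$ [20].

**(F2)** Let $(z_x)_{x\in\mathcal X}$ be centred Gaussian variables of variance at most one. By a union bound, both $\mathbb P(\max_x|z_x|>2\sqrt\ell)$ and $\mathbb E(\max_x|z_x|-2\sqrt\ell)_+^2$ are at most $Ne^{-2\ell}\le1/(32n^2)$.

**(F3)** (Borell's lemma [21].) Let $\xi$ be centred Gaussian and let $\mathcal K$ be closed, symmetric and convex. If $\mathbb P(\xi\notin\mathcal K)\le q\le1/4$, then $\mathbb P(\xi\notin u\mathcal K)\le(2q)^{u/2}$ for all $u\ge1$.

**(F4)** ([19, Theorem 1].) Fix $\tau>0$ and $q\in(0,1)$, and let $\boldsymbol\zeta_t=\mathbf y_t-\Phi_tf$. With probability at least $1-q$, for all $t$,
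$$\boldsymbol\zeta_t^\top K_t(K_t+\tau I)^{-1}\boldsymbol\zeta_t\le\log\det(I+K_t/\tau)+2\log(1/q).$$

**(F5)** The Matérn RKHS on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$ [22, Chapter 10]. Identify $g\in H$ with its minimum-norm extension to $\mathbb R^d$. For a cube $\mathcal C\subset[0,1]^d$ of side $h$, let $\pi_{\mathcal C}$ be the $L^2(\mathcal C)$ projection onto polynomials of degree less than $\nu+d/2$. The Bramble–Hilbert lemma [23], Sobolev embedding and scaling give
$$\sup_{\mathcal C}|g-\pi_{\mathcal C}g|\le C_0h^\nu\|g\|.$$
Moreover, the kernel matrix of points at mutual distance at least $h\le1$ has smallest eigenvalue at least $ch^{2\nu}$ [22, Theorem 12.3].

Let $P_V(x)=\|\Pi_V^\perp k_x\|$, the standard deviation of $\xi_V(x)$. Since $\mathbb E|\xi_V(x)|\ge P_V(x)/2$,
$$sP_V(x)/2\le\Delta(x)+\|M(s\xi_V)\|_{L^2}.\tag{5}$$
In the other direction, (F2) gives, for $\eta\ge0$,
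$$2s\sqrt\ell\,P_V\le\Delta+\eta\ \text{ on }\mathcal X\quad\Longrightarrow\quad\|M(s\xi_V)\|_{L^2}\le\eta+s/n.\tag{6}$$

## B Detailed Proofs

We prove Theorem 1, Lemma 1, Proposition 1 and Theorems 2–4, in this order.

### B.1 Proof of Theorem 1

Fix a subspace $V$ attaining $\varepsilon=\varepsilon_f(w,s)$. Here $C$ denotes constants depending only on $\delta$ and an upper bound on $\beta/\alpha$.

**Conditioning on the oracle's variables.** Let $J:V\to H$ be the inclusion. With $\Sigma=\Sigma_t^{\tau_t}$, define
$$\Gamma_t=\Sigma J(J^*\Sigma J)^{-1}J^*\Sigma,\qquad v_t(x)=\langle k_x,\Gamma_tk_x\rangle .$$
The operator $\Sigma^{-1/2}\Gamma_t\Sigma^{-1/2}$ is an orthogonal projection, so $0\preceq\Gamma_t\preceq\Sigma\preceq I$. Thus $\Sigma-\Gamma_t$ lies between $0$ and $I$. It also vanishes on $V$. Hence
$$\Sigma_t^{\tau_t}\preceq\Gamma_t+\Pi_V^\perp.\tag{7}$$

**The error of one sample.** The next lemma charges the second term of (7) to the oracle.

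**Lemma 2.** *Condition on the history up to the sampling part of step $t$, and suppose that (3) holds. A sample $g$ with maximizer $\hat x$ satisfies*
$$\mathbb E\operatorname{err}(g)^2\le C\big(\varepsilon^2+\alpha^2/n+\alpha^2\ell\,\mathbb Ev_t(\hat x)\big).$$

*Proof.* We omit the index $t$. Write $g=f+\tilde\Sigma^{1/2}(\alpha z+h)$, with $z$ standard Gaussian and $\|h\|\le\beta$. By (3) and (7), $\tilde\Sigma\preceq LL^*$ for the row operator $L=(1+\delta)[\Gamma^{1/2},\Pi_V^\perp]$. Therefore $\tilde\Sigma^{1/2}=LF$ for a contraction $F$, with blocks $F_1,F_2$. So $g-f=u_1+u_2$, where
$$u_1=(1+\delta)\Gamma^{1/2}F_1(\alpha z+h),\qquad u_2=(1+\delta)\Pi_V^\perp F_2(\alpha z+h).$$

We have $|u_1(x)|\le2\sqrt{v(x)}\,(\alpha|z_x|+\beta)$ with $z_x$ as in (F2). Put $a=4\alpha\sqrt\ell+2\beta\le C\alpha\sqrt\ell$. Since $v\le1$,
$$|u_1(x)|\le a\sqrt{v(x)}+2\alpha\big(\max_{x'}|z_{x'}|-2\sqrt\ell\big)_+ .$$

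For the second part, write
$$(1+\delta)u_2=\frac{\alpha}{\alpha+2\beta}\Big(s\Pi_V^\perp F_2z\Big)+\frac{2\beta}{\alpha+2\beta}\Big(\frac s{2\beta}\Pi_V^\perp F_2h\Big).$$
The functional $M$ is convex and nonnegative. By (F1), its value at the first bracket has $L^2$ norm at most $\varepsilon$. The second bracket is bounded in absolute value by $sP_V/2$, so $M$ is at most $\varepsilon$ there by (5). Hence $\|M((1+\delta)u_2)\|_{L^2}\le\varepsilon$.

Since $1/(1+\delta)\le1-\delta/2$, we obtain
$$|g(x)-f(x)|\le(1-\delta/2)\Delta(x)+a\sqrt{v(x)}+W\qquad\text{for all }x,\tag{8}$$
where $W\ge0$ and $\|W\|_{L^2}\le\varepsilon+2\alpha/n$. Let $G=g(\hat x)-f^*$. At $x=\hat x$, (8) gives
$$\tfrac\delta2\Delta(\hat x)+G\le a\sqrt{v(\hat x)}+W.\tag{9}$$

It remains to bound $-G$. Let $p=\mathbb P(\mathcal N(0,1)\ge\beta/\alpha)$. Then $g(x^*)\ge f^*$, and hence $G\ge0$, with probability at least $p$. Put $W_0=\sqrt{2/p}\,\|W\|_{L^2}$, so that $\mathbb P(W>W_0)\le p/2$. By (9), with probability at least $p/2$, the point $\hat x$ lies in the nonrandom set
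$$\mathcal U=\big\{x:\tfrac\delta2\Delta(x)\le a\sqrt{v(x)}+W_0\big\}.$$
Let $\bar x$ minimize $v$ on $\mathcal U$. Then $v(\bar x)\le(2/p)\,\mathbb Ev(\hat x)$. By (8) at $\bar x$,
$$-G\le f^*-g(\bar x)\le2\Delta(\bar x)+a\sqrt{v(\bar x)}+W\le\tfrac5\delta\big(a\sqrt{v(\bar x)}+W_0\big)+W .$$
Together with (9), this gives
$$\Delta(\hat x)+|G|\le C\big(a\sqrt{v(\hat x)}+a\sqrt{v(\bar x)}+W+W_0\big).$$
Squaring and taking expectations proves the lemma. $\square$

**Learning the oracle's variables.** The first term of (7) is controlled by a determinant of size at most $w$.

**Lemma 3.** *For every realization, $\sum_{t,b}v_t(x_{t,b})\le w\ell\,(4\tau_T+3B\ell)$.*

*Proof.* Fix a power of two $\tau\ge1$, and let $\phi_t=\log\det(J^*\Sigma_t^\tau J)$ for $t\le T+1$. This sequence is nonincreasing, starts at $0$, and stays above $-w\log(1+n)\ge-w\ell$.

Consider a step with $\tau_t=\tau$. Let $\Sigma=\Sigma_t^\tau$, and let $\Psi$ evaluate a function at the batch of step $t$. As $\|\Psi\Sigma\Psi^*\|\le B$, the Woodbury identity gives
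$$\Sigma-\Sigma_{t+1}^\tau=\Sigma\Psi^*(\tau I+\Psi\Sigma\Psi^*)^{-1}\Psi\Sigma\succeq\frac{\Sigma\Psi^*\Psi\Sigma}{\tau+B}.$$
By concavity of $\log\det$,
$$\phi_t-\phi_{t+1}\ge\operatorname{tr}\big[(J^*\Sigma J)^{-1}J^*(\Sigma-\Sigma_{t+1}^\tau)J\big]\ge\frac{\sum_bv_t(x_{t,b})}{\tau+B}.$$
The steps with $\tau_t=\tau$ therefore contribute at most $(\tau+B)w\ell$.

Now sum $\tau+B$ over powers of two $\tau\le\tau_T$. Those with $\tau\ge B$ contribute at most $4\tau_T$. The others contribute at most $2B\log_2(2B)\le3B\ell$. $\square$

**Bounding the error by the noise variance.** We always have $\|\tilde\mu_t\|\le\|\mathbf y_t\|$ and $\tilde\Sigma_t\preceq I$. Hence
$$\operatorname{err}(g_{t,b})\le3\mathcal B+\|\mathbf y_t\|+\alpha\max_x|z_x|$$
with $z_x$ as in (F2), and so $\mathbb E\operatorname{err}(g_{t,b})^4\le C\alpha^4(n^2+N)$. In particular, $\mathcal E$ is finite. By Lemma 1 and Cauchy–Schwarz, the event that (3) fails contributes at most $C\alpha^2/n$ to $\mathbb E\operatorname{err}(g_{t,b})^2$. Lemmas 2 and 3 now give
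$$\mathcal E\le C\big(n\varepsilon^2+\alpha^2w\ell^2(\mathbb E\tau_T+B\ell)\big).\tag{10}$$

**Bounding the noise variance by the error.** Put
$$S=\sum_{t,b}P_V(x_{t,b})^2,\qquad \theta^*=\max_t\theta_t,\qquad D=1+\frac{\mathcal E+n\varepsilon^2}{\alpha^2}.$$
By (5) and $s\ge\alpha$, we have $\mathbb ES\le8D$.

Split $K_t=\Phi_t\Pi_V\Phi_t^*+\Phi_t\Pi_V^\perp\Phi_t^*$. The first term has rank at most $w$ and norm at most $n$. The second is positive semidefinite with trace at most $S$. Hence $\operatorname{tail}_w(K_t)\le S$ and, for $\tau\ge1$,
$$\log\det(I+Q_t/\tau)\le\log\det(I+K_t/\tau)\le w\ell+S/\tau .$$
Since $\theta^*\le2S+\sum_t(\theta_t-2\operatorname{tail}_w(K_t))_+$, Assumption 3(ii) gives $\mathbb E\theta^*\le17D$.

Both conditions in (2) hold at every step for every $\tau\ge\tau^*$, where
$$\tau^*=\max\Big\{\frac{33\ell\theta^*}{\delta^2m},\ 2(w+8)\ell,\ \sqrt{2(S+\theta^*)}\Big\}.$$
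Thus $\tau_T\le2\tau^*$. By Jensen's inequality,
$$\mathbb E\tau_T\le C\big(\ell D/m+w\ell+\sqrt D\big).\tag{11}$$

**Upper bound on regret.** Substituting (11) into (10) gives, for a constant $C_1$,
$$D\le C_1\Big(\frac{n\varepsilon^2}{\alpha^2}+w(w+B)\ell^3+\frac{w\ell^3}{m}D+w\ell^2\sqrt D\Big).$$
If $m\ge4C_1w\ell^3$, the third term contributes at most $D/4$. The fourth contributes at most $D/4+C_1^2w^2\ell^4$. Since $D$ is finite,
$$D\le C\big(n\varepsilon^2/\alpha^2+\ell^4w(w+B)\big).$$
This is the bound on $\mathcal E$. The bound on $R$ follows from $R\le\sqrt{n\mathcal E}$. $\square$

### B.2 Proof of Lemma 1

We omit the index $t$ and write $\Pi=\Pi_{U_t}$. By Assumption 3(i) and (2), with probability at least $1-e^{-4\ell}$,
$$\|\Phi\Pi^\perp\|^2=\|K-Q\|\le\delta^2\tau .$$
Apply (F4) to every power of two $\tau\ge1$, with $q=e^{-4\ell}/(2\tau)$. These bounds hold simultaneously with probability at least $1-e^{-4\ell}$. We work on both events.

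For $g\in H$, the triangle inequality gives
$$\big(\|g\|^2+\|\Phi g\|^2/\tau\big)^{1/2}\le\big(\|g\|^2+\|\Phi\Pi g\|^2/\tau\big)^{1/2}+\delta\|g\|.$$
Thus $(\Sigma^\tau)^{-1}\preceq(1+\delta)^2\tilde\Sigma^{-1}$, which is the first claim.

From (1),
$$\tilde\Sigma^{-1/2}(\tilde\mu-f)=-\tilde\Sigma^{1/2}f+\tau^{-1}\tilde\Sigma^{1/2}\Pi\Phi^*\Phi\Pi^\perp f+\tau^{-1}\tilde\Sigma^{1/2}\Pi\Phi^*\boldsymbol\zeta .$$
The first term has norm at most $\mathcal B$. So does the second, because $\|\tilde\Sigma^{1/2}\Pi\Phi^*\|\le\sqrt\tau$. Since $Q\preceq K$, the squared norm of the third is
$$\tau^{-1}\boldsymbol\zeta^\top Q(Q+\tau I)^{-1}\boldsymbol\zeta\le\tau^{-1}\boldsymbol\zeta^\top K(K+\tau I)^{-1}\boldsymbol\zeta\le\frac{\log\det(I+K/\tau)+8\ell+2\log(2\tau)}{\tau}.$$
By concavity, $\log\det(I+K/\tau)\le\log\det(I+Q/\tau)+\theta/\tau$. By (2), the last display is therefore at most $1+2\log(2\tau)/\tau\le4$. The three norms sum to at most $2\mathcal B+2$. $\square$

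### B.3 Proof of Proposition 1

The residuals satisfy $0\preceq A_j\preceq A_{j-1}$, so $\theta_t\ge\operatorname{tr}A_m$. If $A\ne0$ is one residual and $A'$ is the next, then
$$\mathbb E[A'\mid A]=A-A^2/\operatorname{tr}A.\tag{12}$$

**Part (ii).** Suppose that $\operatorname{tr}A>2\operatorname{tail}_w(K_t)$. Since $A\preceq K_t$, the $w$ largest eigenvalues of $A$ sum to at least $\operatorname{tr}A/2$. Hence $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/(4w)$.

Let $Y_j=\operatorname{tr}A_j\cdot\mathbf 1\{\operatorname{tr}A_j>2\operatorname{tail}_w(K_t)\}$. The indicators are nonincreasing, so (12) gives $\mathbb EY_j\le(1-\frac1{4w})\mathbb EY_{j-1}$. Thus $\mathbb EY_{m/2}\le ne^{-m/(8w)}\le1/n$.

**Part (i).** If $m\ge n$ or $\theta_t=0$, then $A_m=0$. Otherwise, condition on $A_{m/2}$ and divide it and all later residuals by $\theta_t$, so that their traces are at most one. Let $q=\lceil5\ell\rceil\le6\ell$.

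If $u$ is a unit eigenvector of $A'$ with eigenvalue $\lambda$, then $\langle u,A^qu\rangle\ge\langle u,Au\rangle^q\ge\lambda^q$. Hence $\operatorname{tr}(A')^{q+1}\le\operatorname{tr}(A'A^q)$. By (12), Hölder's inequality and $\operatorname{tr}A\le1$,
$$\mathbb E[\operatorname{tr}(A')^{q+1}\mid A]\le\operatorname{tr}A^{q+1}-\frac{\operatorname{tr}A^{q+2}}{\operatorname{tr}A}\le\operatorname{tr}A^{q+1}-(\operatorname{tr}A^{q+1})^{1+1/q}.$$
By Jensen's inequality, $y_j=\mathbb E\operatorname{tr}A_{m/2+j}^{q+1}$ satisfies $y_{j+1}\le y_j(1-y_j^{1/q})$. So $y_j^{-1/q}$ grows by at least $1/q$ per pivot while $y_j>0$, and $y_{m/2}\le(2q/m)^q$. Markov's inequality gives
$$\mathbb P\big(\|A_m\|>2eq/m\big)\le me^{-q}\le e^{-4\ell}.$$
Finally, $2eq\le33\ell$. $\square$

### B.4 Proof of Theorem 2

Write $g=\mu+\alpha\xi$ with $\xi\sim\mathcal N(0,\Sigma)$.

**Part (a).** Let $\sigma(x)$ be the standard deviation of $\xi(x)$. Let $G=\max g-f^*$ and $\rho=\|\operatorname{err}(g)\|_{L^2}\ge\|G\|_{L^2}$. Calibration gives $|\mu-f|\le\beta\sigma$, so
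$$G\ge\alpha\xi(x)-\beta\sigma(x)-\Delta(x)\qquad\text{for all }x.\tag{13}$$
For each $x$, the event $\xi(x)\ge2\sigma(x)$ has probability at least $1/49$. On it, $G\ge\alpha\sigma(x)-\Delta(x)$. Hence $\alpha\sigma(x)\le\Delta(x)+7\rho$. Substituting this into (13),
$$\alpha\xi(x)-(1+\beta/\alpha)\Delta(x)\le|G|+7\rho .$$
Let $s'=\alpha^2/(\alpha+\beta)$. The positive part of $\max_x(s'\xi(x)-\Delta(x))$ thus has $L^2$ norm at most $8\rho$. By symmetry, the same holds for $-\xi$. So $\|M(s'\xi)\|_{L^2}\le8\sqrt2\rho\le12\rho$. Since $\Pi_U^\perp\preceq\Sigma$, (F1) gives $\varepsilon_f(w,s')\le12\rho$.

Part (b) and Theorem 3(b) use the following reflection argument.

**Lemma 4.** *Consider a $(w,\alpha,\beta)$-sampler with $\beta\le\alpha$. Let $x^*\in\mathcal A\subset\mathcal X$ and $q=\mathbb P(\hat x\notin\mathcal A)$. Put $V=U+\operatorname{span}\{k_{x^*}\}$ and $\xi^\circ=\xi-\xi(x^*)$. Then $\operatorname{Cov}\xi_V\preceq\operatorname{Cov}\xi^\circ$ as random vectors in $\mathbb R^{\mathcal X}$. Moreover, with probability at least $1-4\sqrt q$,*
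$$\alpha|\xi^\circ(x)|\le\Delta(x)+\alpha\max_{\mathcal A}|\xi^\circ|\qquad\text{for all }x.$$

*Proof.* For real coefficients $c_x$, let $u=\sum_xc_x(k_x-k_{x^*})$. Then
$$\operatorname{Var}\sum_xc_x\xi^\circ(x)=\langle u,\Sigma u\rangle\ge\|\Pi_V^\perp u\|^2=\operatorname{Var}\sum_xc_x\xi_V(x).$$

The density of the law of $f+\alpha\xi$ with respect to that of $g$ has second moment at most $e^{\beta^2/\alpha^2}\le e$. By Cauchy–Schwarz, $f+\alpha\xi$ has a maximizer $x'\in\mathcal A$ except with probability at most $\sqrt{eq}\le2\sqrt q$. In that case
$$\alpha\xi^\circ(x)\le f(x')-f(x)+\alpha\xi^\circ(x')\le\Delta(x)+\alpha\max_{\mathcal A}|\xi^\circ|.$$
Apply the same argument to $-\xi$. $\square$

**Part (b).** Take $\mathcal A=\{\Delta\le\eta\}$, so that $q\le r/\eta$. If $q>2^{-10}$, the claim follows from $\varepsilon_f(w+1,\alpha/16)\le C\alpha\sqrt\ell$, which holds by (F2). Otherwise, put
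$$\kappa=2\alpha\sqrt\ell\,\omega(\eta),\qquad q_1=4\sqrt q+\frac1{8n}\le\frac14,\qquad\mathcal K=\{u:\alpha|u|\le\Delta+\kappa\text{ on }\mathcal X\}.$$
On $\mathcal A$, the standard deviation of $\xi^\circ$ is at most $\omega(\eta)$. By Lemma 4, (F2) and (F1), we get $\mathbb P(\xi_V\notin\mathcal K)\le q_1$.

If $\xi_V\in16(1+u)\mathcal K$ with $u\ge0$, then $M(\alpha\xi_V/16)\le\kappa+u(2\mathcal B+\kappa)$. By (F3), this inclusion fails with probability at most $(2q_1)^82^{-8u}$. Integrating over $u$,
$$\|M(\alpha\xi_V/16)\|_{L^2}\le\kappa+C(\mathcal B+\kappa)q_1^4\le C\kappa+C\alpha(q^2+1/n).\qquad\square$$

### B.5 Proof of Theorem 3

**Part (a), Matérn kernels.** Fix $\eta\in[1/n,1]$ and let $L=\max(1,2C_0s\sqrt\ell)$. Given a partition of $[0,1]^d$ into cubes, define $V$ by
$$V^\perp=\{g\in H:\pi_{\mathcal C}g=0\text{ for every cube }\mathcal C\text{ of the partition}\}.$$
Its dimension is at most a constant times the number of cubes; let $w$ be this bound. By (F5), $2s\sqrt\ell\,P_V(x)\le Lh^\nu$ when $x$ lies in a cube of side $h$.

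For general $f$, use equal cubes with $Lh^\nu\le\eta$. Then $w=O((L/\eta)^{d/\nu})$, and (6) gives $\varepsilon_f(w,s)=O(\eta)$.

For a quadratic maximum, start from $[0,1]^d$ and split a dyadic cube $\mathcal C$ of side $h$ whenever
$$Lh^\nu>\eta+c_0\operatorname{dist}(x^\circ,\mathcal C)^2 .$$
On the final cubes, $Lh^\nu\le\Delta+2\eta$, so again $\varepsilon_f(w,s)=O(\eta)$. Only the $O(\ell)$ side lengths $h>(\eta/L)^{1/\nu}$ are split. A split cube lies within distance $(Lh^\nu/c_0)^{1/2}$ of $x^\circ$. The number of split cubes of side $h$ is therefore at most
$$C\min\big\{h^{-d},\ 1+L^{d/2}h^{d(\nu/2-1)}\big\}.$$
Sum over dyadic $h$, using the first bound when $h\ge L^{-1/\nu}$ and the second otherwise. This gives
$$w=\begin{cases}O(L^{d/\nu}+\ell),&\nu>2,\\ O(L^{d/2}\ell),&\nu=2,\\ O(L^{d/\nu}\eta^{-(d/\nu-d/2)}+\ell),&\nu<2.\end{cases}$$

For $\nu\ge2$, take $\eta=1/n$. Theorem 1 then gives the second and third rows of Table 1.

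In the cases covered by (4), we have $w=\tilde O(\eta^{-\varrho})$. Take
$$\eta=\max\{n^{-1/(2+2\varrho)},(\ell^{c}/m)^{1/\varrho}\},$$
with the constant $c$ large enough that Theorem 1 applies. Then $R=\tilde O(n\eta+\eta^{-\varrho}\sqrt{Bn})$, which gives (4). If this $\eta$ exceeds one, (4) follows from $R\le2\mathcal Bn$. The first row of Table 1 is a special case.

**Part (a), SE kernel.** Let $l$ be the lengthscale and $\rho=\|x-x^\circ\|^2/l^2\le d/l^2$. The kernel has the feature map
$$x\mapsto e^{-\rho/2}\bigoplus_{j\ge0}\frac{((x-x^\circ)/l)^{\otimes j}}{\sqrt{j!}}$$
into symmetric tensors. Let $V^\perp$ consist of the elements of $H$ whose components of order below $q$ vanish. Then $\dim V\le q^d$ and, for $q\ge2$,
$$P_V(x)^2\le e^{-\rho}\sum_{j\ge q}\frac{\rho^j}{j!}\le\frac{\rho^q}{q!}\le\rho^2\,\frac{(d/l^2)^{q-2}}{q!}.$$
Some $q=O(\log\ell)$ thus gives $2s\sqrt\ell\,P_V(x)\le c_0\|x-x^\circ\|^2$. Apply (6) with $\eta=1/n$, and then Theorem 1.

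**Part (b).** Let $h=c\,w^{-1/d}\ell^{-1/(2\nu)}$, where the small constant $c$ is chosen last. Let $x^*$ be a grid point nearest to the centre of the cube. Fix a smooth function $0\le\psi\le\psi(0)=1$ supported in $(-1,1)^d$, and set
$$f(x)=c_1h^\nu\psi((x-x^*)/h).$$
By Sobolev scaling, a constant $c_1\le1$ ensures $\|f\|\le1$. Let $\mathcal A$ be the set of grid points within sup-distance $h$ of $x^*$. Outside $\mathcal A$ we have $\Delta=c_1h^\nu$. It therefore suffices to show that $q=\mathbb P(\hat x\notin\mathcal A)>2^{-8}$. Suppose not.

Let $\mathcal C$ be the cube of side $2\Lambda h$ centred at $x^*$, for a large constant $\Lambda$. It lies in $[0,1]^d$ when $c$ is small. Let $\pi=\pi_{\mathcal C}\xi$. Since $\Sigma\preceq I$, (F5) bounds the standard deviation of $\xi(x)-\pi(x)$ on $\mathcal C$ by $C_0(2\Lambda h)^\nu$. By (F2), with probability at least $3/4$,
$$|\xi-\pi|\le\kappa:=2C_0(2\Lambda h)^\nu\sqrt\ell\qquad\text{on }\mathcal X\cap\mathcal C .$$

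By Markov's inequality for polynomials, a polynomial $P$ of this fixed degree varies by at most $(C/\Lambda)\sup_{\mathcal C}|P|$ between points of $\mathcal C$ at sup-distance at most $h$. Fix $\Lambda\ge4C$. Every point of $\mathcal C$ is within sup-distance $h$ of $\mathcal X\cap\mathcal C$, so $\sup_{\mathcal C}|P|\le2\max_{\mathcal X\cap\mathcal C}|P|$.

Apply this to $P=\pi-\xi(x^*)$, and let $Y=\max_{\mathcal X}|\xi^\circ|$. We get
$$\max_{\mathcal A}|\xi^\circ|\le2\kappa+(Y+\kappa)/2 .$$
By Lemma 4 and $\alpha\ge1$, it follows that $Y\le2h^\nu+5\kappa$ with probability at least $1/2$. Each $\xi^\circ(x)$ is centred Gaussian, so its standard deviation is at most twice this bound. With $V$ as in Lemma 4,
$$\max_xP_V(x)\le Ch^\nu\sqrt\ell=Cc^\nu w^{-\nu/d}.$$

On the other hand, the grid contains $2(w+1)$ points at mutual distance at least $c_2w^{-1/d}$. Since $\dim V\le w+1$, the sum of $P_V^2$ over these points is at least $w+1$ times the smallest eigenvalue of their kernel matrix. By (F5), $\max_xP_V(x)\ge c_3w^{-\nu/d}$. The constants $C$ and $c_3$ do not depend on $c$, so a small $c$ gives a contradiction. $\square$

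### B.6 Proof of Theorem 4

**Part (a).** Let $\mathcal X=\{1,2\}$, let the kernel matrix be the identity, and let $f=(1,0)$. Then $R$ is the expected number of queries of point 2.

Let $S_j$ be the sum of the first $j$ noise values at point 1. By the Hájek–Rényi inequality,
$$\mathbb P\Big(\sup_j\frac{|S_j|}{1+j}>2\Big)\le\frac14\sum_{j\ge1}(1+j)^{-2}\le\frac14 .$$
Outside this event, $\tilde\mu_t(1)\le3$ at all steps.

Each of the last $\lceil T/2\rceil$ steps has at least $n/3$ past queries. At such a step, point 2 is an inducing point with probability at most $3mR/n$. If it is not, and $\tilde\mu_t(1)\le3$, then $g(2)-g(1)$ is Gaussian with mean at least $-3$ and variance at least one. Point 2 is then queried with probability at least $p=\mathbb P(\mathcal N(0,1)>3)$. Hence
$$R\ge\frac{np}2\Big(\frac34-\frac{3mR}n\Big),$$
which gives $R\ge cn/m$.

**Part (b).** Let $e_0,e_*,e_1,\dots,e_{8m}$ be orthonormal. Put $a=(3200m)^{-1/2}$ and $\eta=1/(4s\sqrt\ell)$. The search space consists of
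$$z_\pm=a(e_0\pm\eta e_*)\qquad\text{and the decoys}\qquad z_j=a(-e_0+2\eta e_j),\quad j\in[8m].$$
Let $k(x,x')=\langle x,x'\rangle$ and $f(x)=\langle e_0+e_*,x\rangle/2$. Then $z_+$ is optimal, $\Delta(z_-)=a\eta$ and $\Delta(z_j)\ge a$.

For $V=\operatorname{span}\{e_0,e_*\}$, we have $P_V(z_\pm)=0$ and $P_V(z_j)=2a\eta$. By (6), $\varepsilon_f(2,s)\le s/n$.

*Early queries contain many decoys.* Number the queries consecutively. Let $n_0=10m$ and $\kappa=2a^2n_0=1/160$. Every point has squared norm at most $2a^2$. By Doob's inequality, the norm of the martingale $\sum_{j\le i}\zeta_jx_j$ exceeds $2\sqrt\kappa$ for some $i\le n_0$ with probability at most $1/4$.

Until that happens, each of the first $n_0$ queries comes from a model with
$$\|\tilde\mu\|\le\kappa+2\sqrt\kappa\le3\sqrt\kappa,\qquad\operatorname{tr}(\tilde\Sigma^{-1}-I)\le\kappa .$$
The KL divergence of the sampling law from $\mathcal N(0,\alpha^2I)$ is then at most $(9\kappa+\kappa^2)/2\le5\kappa$. By Pinsker's inequality, the total variation distance is at most $1/8$.

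Under $\mathcal N(0,\alpha^2I)$, a decoy is selected whenever the coordinates of the sample satisfy $g_0<0$ and $\max_{j\ge1}g_j>|g_*|$. This has probability at least $\frac12(1-\frac2{8m+1})\ge\frac7{18}$, and all decoys are equally likely. So, while fewer than $m$ decoys have been seen, the next query is a new decoy with conditional probability at least $\frac7{18}\cdot\frac78-\frac18\ge\frac15$.

Stop at the first query $\vartheta$ after which $m$ decoys have been seen, or the martingale bound fails, or $n_0$ queries have been made. Optional stopping gives $m\ge\mathbb E\vartheta/5$, so $\mathbb P(\vartheta=n_0)\le1/2$. With probability at least $1/4$, the first $n_0$ queries therefore contain $m$ distinct decoys.

*Greedy selection then keeps only decoys.* Suppose that the pivots chosen so far are decoys, with span $U$. The residual variance of an unselected decoy is $a^2\|\Pi_U^\perp e_0\|^2+4a^2\eta^2$. That of $z_\pm$ is $a^2\|\Pi_U^\perp e_0\|^2+a^2\eta^2$, which is smaller.

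Once $m$ distinct decoys have been queried, all $m$ pivots are thus decoys at every later step. Then $e_*\perp U_t$, so $g_*\sim\mathcal N(0,\alpha^2)$ and $g(z_-)>g(z_+)$ with probability $1/2$.

The steps containing the first $n_0$ queries use at most $\max(B,2n_0)\le n/2$ evaluations. Hence
$$R\ge\frac14\cdot\frac n2\cdot\frac{a\eta}2\ge\frac{cn}{s\sqrt{m\ell}}.\qquad\square$$
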